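# How Far Can Newton–Muon Be Improved? A Cube-Root Law in the Aspect Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton–Muon is derived from a quadratic model of an $m\times n$ layer in which the input second moment is observed, the output curvature $H$ is not, and the displacement from the optimum is treated as isotropic. Exact isotropy is impossible when $m>n$. We determine what this costs any optimizer. Assume $m\ge n$, a standard Gaussian displacement, and exact gradients. The largest fraction of Newton's expected decrease that $T$ gradients can guarantee for all $H\succ0$ is

$$\Theta\Big(\min\big\{1,\sqrt{nT^3/m}\big\}\Big).$$

The constants are absolute, the result holds for every nonsingular input second moment, and the impossibility half covers all adaptive randomized algorithms. Newton–Muon attains this order at $T=1$. Halving the expected loss takes $\Theta((m/n)^{1/3})$ gradients, whereas methods that combine right-preconditioned gradients with scalar coefficients need $\Omega(m^{1/3})$. The lower bound uses Gaussian matrices at geometrically spaced scales to avoid a factor $T$ that is lost in the usual reduction to block Krylov methods.

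## 1 Introduction

Muon (Jordan et al., 2024) replaces a gradient matrix with compact singular value decomposition $G=USV^\top$ by $\mathrm{msgn}(G)=UV^\top$. Du and Su (2026) explain this step through their *triplet model*, in which the loss of a layer $W\in\mathbb R^{m\times n}$ is

$$f(W)=\tfrac12\operatorname{tr}\big(H(W-W^\star)K(W-W^\star)^\top\big),\qquad K=ZZ^\top/N. \tag{1}$$

The input matrix $Z\in\mathbb R^{n\times N}$ is observed and the curvature $H$ is not. If $\Sigma_W=(W-W^\star)(W-W^\star)^\top$ is a multiple of the identity, the Newton direction is proportional to $\mathrm{msgn}(GK^{-1})$, whatever $H$ may be. This is the Newton–Muon update.

Du and Su point out that the hypothesis on $\Sigma_W$ cannot hold for a tall layer, and they propose estimating $\Sigma_W$ from the training history. The estimators they tried gave no consistent gain. Their convergence theorem takes $H=I$, so it does not address the cost of unknown curvature. This leaves a basic question: how much could *any* use of the history achieve?

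We answer it for the Gaussian displacement that Du and Su use in their one-step analysis. Let $R_T$ be the smallest fraction of the expected initial loss that an optimizer can guarantee to leave after $T$ exact gradients, uniformly over $H\succ0$. For $m\ge n$ we prove

$$R_T=\frac1{1+\Theta(\sqrt\xi+\xi)},\qquad \xi=\frac{nT^3}{m}. \tag{2}$$

The upper bound on $R_T$ holds for all $T$. The lower bound holds for $T\le c(m/n)^{3/5}$, which is enough to determine the order of the decrease $1-R_T$ for all $T$.

Three conclusions follow. With one gradient, no rule improves the worst-case decrease of Newton–Muon by more than a constant factor. With $T$ gradients, the attainable decrease grows like $T^{3/2}$ until it saturates, so the history has superlinear value. Even so, no estimator of $\Sigma_W$ or $H$ can halve the expected loss for all $H$ in $o((m/n)^{1/3})$ steps.

The exponent has a simple source. With $T$ gradients one can deflate about $nT$ directions, which leaves curvature of order $\operatorname{tr}H/(nT)$. A polynomial of degree $T$ then gains a factor $T^2$. Our main contribution is to show that nothing does better, even though the displacement is drawn independently of $H$.

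### 1.1 Structure of the Paper

Section 2 defines the model and proves the upper bounds. Section 3 gives a fixed diagonal curvature that is hard for Newton–Muon and its relatives. Section 4 proves the lower bound for all optimizers and collects the consequences. Section 5 discusses what remains open. Appendix A proves two polynomial estimates.

### 1.2 Related Work

**Understanding Muon.** One-step comparisons appear in Su (2025), Davis and Drusvyatskiy (2025), and Shulgin et al. (2026). Gonon et al. (2026) show that such comparisons can mispredict multi-step behavior. Kim et al. (2026) discuss the one-step optimality of Muon for associative memory. For square layers with $H=K=I$, Du and Su (2026, Appendix E) compute that Muon asymptotically obtains a fraction $64/(9\pi^2)$ of Newton's decrease. We use their displacement model, but allow every curvature and every optimizer.

**Quadratics with bounded trace.** The closest complexity result is due to Liu et al. (2023). They combine deflation with acceleration to obtain a cube-root complexity under a trace bound, and prove a lower bound that matches up to logarithms. Their queries are single vectors and their minimizer is worst-case. Our upper bound uses the same principle, together with the power scheme of Halko et al. (2011) and the Nyström estimate of Frangella et al. (2023). A worst-case minimizer may be aligned with the Hessian, so their lower bound does not transfer to an independent isotropic displacement. Pedregosa and Scieur (2020) study isotropic displacements for prescribed spectral distributions.

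**Lower bounds for adaptive queries.** One method conditions a Gaussian or Wishart matrix on past queries (Simchowitz et al., 2018; Braverman et al., 2020; Zhang et al., 2026). A square Wishart curvature is easy in our setting, since its norm is comparable to its mean eigenvalue. A second method reduces adaptive algorithms to block Krylov methods (Chewi et al., 2023). It gives sharp bounds in terms of the condition number (Dereziński et al., 2026), and it handles $T$ batches of $n$ queries in dimension of order $nT^2$ (Novoselov et al., 2026). Applied to our Krylov instance, it gives only $(m/n)^{1/4}$. We borrow from both methods. The multiscale construction and its analysis through Lemma 5 are what raise the exponent to $1/3$.

## 2 Derivation of the Upper Bound

Throughout, $m\ge n$, and $c,C$ denote positive absolute constants that may change from line to line. We write $\|x\|_H^2=x^\top Hx$.

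### 2.1 Triplet Model with Unknown Curvature

**Assumption 1.** The loss is (1), with $K\succ0$ known and $H\succ0$ fixed but unknown. The initial point is $W_0=0$, and the displacement $\Delta=W_0-W^\star$ has independent $\mathcal N(0,1)$ entries.

A *$T$-gradient optimizer* observes $f(W_t)$ and $G_t=\nabla f(W_t)$ for $t=0,\dots,T-1$, and outputs $W_T$. Each $W_{t+1}$ is an arbitrary measurable function of $Z$, the observations so far, and an independent random seed. Define

$$R_T=\inf_{\text{optimizers}}\ \sup_{H\succ0}\ \frac{\mathbb Ef(W_T)}{\mathbb Ef(W_0)}.$$

Newton's step reaches zero loss, so $1-R_T$ is the guaranteed fraction of Newton's expected decrease.

Put $Q_t=W_0-W_t$. Then $G_tK^{-1}=H\Delta-HQ_t$. The first gradient therefore reveals $H\Delta$, and each later one multiplies $n$ chosen vectors by $H$. If $K=\sum_i\kappa_iu_iu_i^\top$ is an eigendecomposition, then

$$f(W_T)=\tfrac12\sum_{i=1}^n\kappa_i\|(\Delta-Q_T)u_i\|_H^2,\qquad \mathbb Ef(W_0)=\tfrac12\operatorname{tr}K\operatorname{tr}H. \tag{3}$$

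It thus suffices to bound $\mathbb E\|(\Delta-Q_T)u\|_H^2/\operatorname{tr}H$ for each fixed unit vector $u$.

In this section, $h_1\ge\dots\ge h_m$ are the eigenvalues of $H$, and $\tau=\operatorname{tr}H$.

### 2.2 One Gradient

**Proposition 1.** Under Assumption 1, the Newton–Muon step $Q_1=\eta\,\mathrm{msgn}(G_0K^{-1})$ with $\eta=\sqrt{n/3}$ satisfies

$$\frac{\mathbb Ef(W_1)}{\mathbb Ef(W_0)}\le1-\frac13\sqrt{\frac nm}.$$

*Proof of Proposition 1.* Let $E=\Delta-\eta\,\mathrm{msgn}(H\Delta)$. Its law is invariant under right rotations, so $\mathbb E[E^\top HE]$ is a multiple of $I_n$. The ratio in the statement is therefore $\mathbb E\operatorname{tr}(E^\top HE)/(n\tau)$.

Let $g(H)=\mathbb E\|H\Delta\|_*$, where $\|\cdot\|_*$ is the nuclear norm, and let $\tau_n=h_1+\dots+h_n$. Since $\mathrm{msgn}(H\Delta)$ has orthonormal columns,

$$\mathbb E\operatorname{tr}(E^\top HE)\le n\tau-2\eta g(H)+\eta^2\tau_n.$$

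We have $\mathbb E\operatorname{tr}(\Delta^\top\Delta)=mn$ and $\mathbb E\operatorname{tr}((\Delta^\top\Delta)^2)=mn(m+n+1)$. Hölder's inequality gives

$$\mathbb E\|\Delta\|_*\ge \frac{mn}{\sqrt{m+n+1}}\ge n\sqrt{m/3}.$$

The function $g$ is convex and invariant under orthogonal conjugation. Averaging over conjugations gives $g(H)\ge g(\tau I/m)\ge n\tau/\sqrt{3m}$.

Projecting onto the top $n$ eigenvectors of $H$ cannot increase the nuclear norm. The same bound in dimension $n$ thus gives $g(H)\ge\eta\tau_n$. Hence

$$2\eta g(H)-\eta^2\tau_n\ge\eta g(H)\ge\tfrac13n\tau\sqrt{n/m}.\qquad\blacksquare$$

### 2.3 Many Gradients

For $\ell\ge1$, define the classical Chebyshev-type polynomial $\varphi_\ell$ by

$$\varphi_\ell(\sin^2\theta)=\frac{\sin((2\ell+1)\theta)}{(2\ell+1)\sin\theta}.$$

**Lemma 1.** The polynomial $\varphi_\ell$ has degree $\ell$, satisfies $\varphi_\ell(0)=1$, and is at least $1$ on $(-\infty,0]$. For $0<x\le1$,

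$$|\varphi_\ell(x)|\le\frac1{(2\ell+1)\sqrt x},\qquad \varphi_\ell(x)^2\le\frac1{1+(2\ell+1)^2x/\pi^2}.$$

The proof is in Appendix A.

**Algorithm 1** (for $T\ge16$, with $\ell=\lfloor(T-1)/3\rfloor$).

1. Compute $H\Delta=G_0K^{-1}$.
2. Draw a standard Gaussian $\Omega\in\mathbb R^{m\times n\ell}$. Use $2\ell$ gradients to compute $Y=H\Omega$ and $HY$.
3. Let $H_\perp=H-HY(Y^\top HY)^\dagger Y^\top H$. Use $\ell$ gradients to compute $H_\perp^s\Delta$ and $HH_\perp^s\Delta$ for $s=1,\dots,\ell$.
4. With $P=[Y,H_\perp\Delta,\dots,H_\perp^\ell\Delta]$, output $Q_T=P(P^\top HP)^\dagger P^\top H\Delta$.

We use the following bound (Frangella et al., 2023, Corollary 2.3, with the constant rounded up). Let $B\succeq0$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Let $\Omega$ be standard Gaussian with $2k-1$ columns, where $k\ge3$, and let $\Pi$ project orthogonally onto the range of $B^{1/2}\Omega$. Then

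$$\mathbb E\|B^{1/2}(I-\Pi)B^{1/2}\|\le3\lambda_k+\frac{30}k\sum_{j\ge k}\lambda_j. \tag{4}$$

Adding columns to $\Omega$ can only decrease the left side.

**Theorem 1.** Under Assumption 1, for every $T\ge1$ and with $\xi=nT^3/m$,

$$R_T\le\frac1{1+c(\sqrt\xi+\xi)}.$$

*Proof of Theorem 1.* For $T\le15$ we have $\sqrt\xi+\xi\le C\sqrt{n/m}$, so Proposition 1 suffices. For $T\ge16$, run Algorithm 1. If $n\ell\ge m$, its output is exact. Otherwise put $k=\lceil n\ell/2\rceil$ and

$$\Phi(y)=\sum_j\frac{h_j^2}{h_j+y}.$$

Let $y_0>0$ solve $\Phi(y_0)=ky_0/4$.

We first bound $\Lambda=\|H_\perp\|$. Each $h_j\ge y_0$ contributes at least $y_0/2$ to $\Phi(y_0)$, so $h_k<y_0$. Consequently,

$$\sum_{j\ge k}h_j^3\le2y_0^2\Phi(y_0)=ky_0^3/2.$$

We have $H_\perp=H^{1/2}(I-\Pi)H^{1/2}$, where $\Pi$ projects onto the range of $H^{3/2}\Omega$. Thus $\Lambda$ is the maximum of $x^\top Hx$ over unit vectors with $\Pi x=0$. Since $(x^\top Hx)^3\le x^\top H^3x$, applying (4) with $B=H^3$ gives $\mathbb E\Lambda^3\le18y_0^3$. Hence $\mathbb E\Lambda\le3y_0$.

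Now fix a unit vector $u$. The vector $Q_Tu$ is the $H$-orthogonal projection of $\Delta u$ onto the range of $P$. Also, $\min_y\|x-Yy\|_H^2=x^\top H_\perp x$ for every $x$. Therefore

$$\|(\Delta-Q_T)u\|_H^2\le\|\varphi_\ell(H_\perp/\Lambda)\Delta u\|_{H_\perp}^2.$$

The matrix $H_\perp$ is independent of $\Delta$, and $H_\perp\preceq H$. By Lemma 1 and monotonicity of eigenvalues, the expectation over $\Delta$ is at most

$$\sum_j\frac{h_jy}{h_j+y}=\tau-\Phi(y),\qquad y=\frac{\pi^2\Lambda}{(2\ell+1)^2}.$$

This is increasing and concave in $y$. By Jensen's inequality and (3), the loss ratio is at most $1-\delta$, where

$$\delta=\frac{\Phi(y_1)}\tau,\qquad y_1=\frac{3\pi^2y_0}{(2\ell+1)^2}\le y_0.$$

Cauchy–Schwarz gives $\Phi(y_1)\ge\tau^2/(\tau+my_1)$, that is, $(1-\delta)/\delta\le my_1/\tau$. Moreover, $y_0=4\Phi(y_0)/k\le4\delta\tau/k$. Combining these,

$$\frac{1-\delta}{\delta^2}\le\frac{12\pi^2m}{k(2\ell+1)^2}\le\frac C\xi.$$

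Finally, $\delta/(1-\delta)$ is at least both $\delta^2/(1-\delta)$ and its square root. Hence $1/(1-\delta)\ge1+c(\sqrt\xi+\xi)$. $\blacksquare$

## 3 Lower Bound for Muon-Type Methods: Case Study

We first treat methods whose iterates are built from polynomials in $H$. The lemmas are stated generally enough to be reused in Section 4.

### 3.1 An Interpolation Inequality

Let $L$ be the integer with $8^L\le T<8^{L+1}$. Put

$$M=54T,\qquad t_j=\sin\frac{(2j-1)\pi}{2M}\quad(1\le j\le M/2).$$

Then $j/M\le t_j\le\pi j/M$.

**Lemma 2.** There are weights $w_j\ge0$ such that every polynomial $p$ of degree at most $T$ satisfies

$$|p(-a/M^2)|\le|p(0)|+a\sum_{j=1}^{M/2}w_j|p(t_j^2)|\qquad(0<a\le1).$$

They obey $w_j\le54/j^2$. They also obey $w_j\le2\cdot4^{-T/3^k}$ whenever $0\le k\le L$ and $t_j>2^{-k-1}$.

The proof is in Appendix A. The second bound on the weights is needed only in Section 4.

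### 3.2 The Hard Curvature

Fix positive integers $\nu,b$ and an integer $0\le J\le M/2$. Set

$$\xi_\nu=\frac{\nu T^3}m,\qquad a=\min\{1,\sqrt{\xi_\nu}\},\qquad\sigma=\frac a{M^2},\qquad\mu=\min\{\nu T^3,m/8\}.$$

Consider the $m\times m$ matrices

$$A=0_{d_0}\oplus\bigoplus_{j=1}^Jt_jI_{d_j}\oplus A',\qquad B=A^2+\sigma I, \tag{5}$$

where $d_j=b+1+\lceil\mu/j^4\rceil$ for $j\ge1$. The block $A'$ is symmetric, of fixed size, and may be random or absent. The zero block fills the remaining dimensions. Write $m'=d_0-b-1$.

**Lemma 3.** Let $v_1,\dots,v_b$ be independent $\mathcal N(0,I_m)$ vectors, and let $e=\sum_{i=1}^bp_i(A^2)v_i$. The $p_i$ are random polynomials of degree at most $T$, which may depend arbitrarily on $A$ and the $v_i$. Suppose that $\mathbb E|p_1(-\sigma)|\ge1$ and that, for an absolute constant $C_1$,

- (a) $m-m'\le\min\{m/2,\ C_1\nu T^3\}$;
- (b) $\mathbb E\operatorname{tr}A^2\le C_1\nu T$;
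- (c) $\sum_{j>J}w_j\,\mathbb E|p_1(t_j^2)|\le C_1M\mu^{-1/2}(\mathbb E\|Ae\|^2)^{1/2}$.

Then

$$\frac{\mathbb E\|e\|_B^2}{\mathbb E\operatorname{tr}B}\ge\frac1{1+C(\sqrt{\xi_\nu}+\xi_\nu)}.$$

*Proof of Lemma 3.* Put $t_0=0$. For $0\le j\le J$, let $e_j$ and $v_{i,j}$ be the components of $e$ and $v_i$ in block $j$. Then $e_j=\sum_ip_i(t_j^2)v_{i,j}$. Hence $\|e_j\|\ge\zeta_j|p_1(t_j^2)|$, where $\zeta_j$ is the distance from $v_{1,j}$ to the span of the other $v_{i,j}$.

The variable $\zeta_j^2$ is chi-squared with $d_j-b+1$ degrees of freedom, so $\mathbb E\zeta_j^{-2}=1/(d_j-b-1)$. By Cauchy–Schwarz and $t_j\ge j/M$,

$$\mathbb E|p_1(0)|\le\Big(\frac{\mathbb E\|e\|^2}{m'}\Big)^{1/2},\qquad \mathbb E|p_1(t_j^2)|\le\frac{jM}{\sqrt\mu}\big(t_j^2\,\mathbb E\|e_j\|^2\big)^{1/2}\quad(1\le j\le J).$$

Take expectations in Lemma 2. Using $w_j\le54/j^2$, Cauchy–Schwarz over $j\le J$, and (c), we obtain

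$$1\le\Big(\frac{\mathbb E\|e\|^2}{m'}\Big)^{1/2}+\frac{CaM}{\sqrt\mu}\big(\mathbb E\|Ae\|^2\big)^{1/2}.$$

Since $\|e\|_B^2=\sigma\|e\|^2+\|Ae\|^2$, another use of Cauchy–Schwarz gives

$$1\le\frac{\mathbb E\|e\|_B^2}{\sigma m}\Big(\frac m{m'}+\frac{Ca^3m}\mu\Big).$$

By (a), $m/m'\le1+Ca$. By definition, $m/\mu\le8/a^2$. Thus $\mathbb E\|e\|_B^2\ge\sigma m/(1+Ca)$.

By (b), $\mathbb E\operatorname{tr}B\le\sigma m(1+C\xi_\nu/a)$. The claim follows because $a\le\sqrt{\xi_\nu}$ and $\xi_\nu/a=\max\{\sqrt{\xi_\nu},\xi_\nu\}$. $\blacksquare$

### 3.3 Column-Span and Scalar Methods

Call a method *column-span* if every column of $Q_t$ lies in the span of the columns of $G_0,\dots,G_{t-1}$. This class contains Muon and Newton–Muon with any learning rates, momentum, weight decay, or Newton–Schulz approximation. It also contains the variant of Du and Su (2026, Appendix F) that estimates $\Sigma_W$ from a momentum buffer of past updates.

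Call a method *scalar* if $Q_t$ is a linear combination of $G_0K^{-1},\dots,G_{t-1}K^{-1}$ with scalar coefficients. Examples are right-preconditioned gradient descent, momentum, and conjugate gradients. In both classes the coefficients may even depend on $H$ and $\Delta$.

**Proposition 2.** Let $\nu=n$ for column-span methods and $\nu=1$ for scalar methods. Under Assumption 1, if $m\ge332\nu T$, there is a diagonal $H\succ0$ on which every method in the class satisfies

$$\frac{\mathbb Ef(W_T)}{\mathbb Ef(W_0)}\ge\frac1{1+C(\sqrt{\xi_\nu}+\xi_\nu)}.$$

*Proof of Proposition 2.* In (5), take $b=\nu$, $J=M/2$ and no block $A'$. Let $H=B$. Complete a unit vector $u=u_1$ to an orthonormal basis $u_1,\dots,u_n$, and put $v_i=\Delta u_i$.

By induction on the iterations, $Q_Tu$ lies in the span of the vectors $H^sv_i$ with $1\le s\le T$ and $i\le\nu$. Hence $e=(\Delta-Q_T)u$ has the form required by Lemma 3, with $p_1(-\sigma)=1$.

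Condition (c) is vacuous. Condition (a) follows from $m-m'\le83\nu T+2\mu$. Condition (b) follows from

$$\operatorname{tr}A^2\le81\nu T+\mu\sum_jj^{-4}(\pi j/M)^2\le C\nu T.$$

Now apply Lemma 3 and (3). $\blacksquare$

## 4 Lower Bound for All Optimizers

A general optimizer can leave the span of its gradients. AdamW does so, as does Algorithm 1. We first hide the eigenvectors of $H$, so that leaving the span only supplies random vectors. We then limit what those vectors can achieve.

### 4.1 Hiding the Eigenvectors

The next lemma is a form of the rotation argument of Chewi et al. (2023). It retains the fact that only $n$ vectors are multiplied at each step.

**Lemma 4.** Let $B\succ0$ be random, let $U$ be Haar orthogonal, and let $B,U,\Delta$ be independent. Run a $T$-gradient optimizer with $H=UBU^\top$. Put $X_0=U^\top\Delta$, $X_t=U^\top Q_t$ for $t\ge1$, and $b=n(T+1)$. Fix an orthonormal basis $u_1,\dots,u_n$.

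The joint law of $(B,X_0,\dots,X_T)$ can be realized using standard Gaussian vectors $v_1,\dots,v_b$ and a seed $\omega$, all independent of each other and of $B$, so that:

- $X_0u_i=v_i$ for $i\le n$;
- for $t\ge1$, each column of $X_t$ is a linear combination of the $v_i$ and the columns of $BX_0,\dots,BX_{t-1}$, with coefficients that are measurable functions of $\omega$ and these vectors.

*Proof of Lemma 4.* The matrix $X_0$ is standard Gaussian and independent of $(B,U)$. We have $G_0=UBX_0K$ and $G_t=U(BX_0-BX_t)K$ for $t\ge1$. The function values are determined by the matrices $X_t$ and $BX_t$. To run the optimizer, it therefore suffices to apply $U$ to the columns of each $BX_t$ and $U^\top$ to the columns of each $Q_t$.

We sample $U$ only as needed. Suppose it has been specified on a subspace $\mathcal N$. Conditionally on $B$ and the history, its restriction to $\mathcal N^\perp$ is a uniform isometry onto $(U\mathcal N)^\perp$. This property is preserved by each of the following operations.

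To evaluate $Ux$ for $x\notin\mathcal N$, map the normalized component of $x$ in $\mathcal N^\perp$ to a uniform unit vector in $(U\mathcal N)^\perp$, drawn using $\omega$.

To evaluate $U^\top y$ for $y\notin U\mathcal N$, take a fresh $v_i$. Map the normalized component of $y$ in $(U\mathcal N)^\perp$ to the normalized projection of $v_i$ onto $\mathcal N^\perp$.

The second operation is used at most $nT$ times. The subspace $\mathcal N$ is always spanned by some of the $v_i$ and by columns of earlier matrices $BX_s$. Including the optimizer's seed in $\omega$ gives the claim. $\blacksquare$

At this point we could use the matrix of Proposition 2 with $\nu=b$. That replaces $nT^3$ by $nT^4$, because each of the $27T$ nonzero eigenvalues of $A$ then needs multiplicity of order $nT$. To obtain the right exponent, the large eigenvalues must share $O(nT)$ dimensions in total.

### 4.2 Adaptive Products with a Gaussian Matrix

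Let $\mathrm{GOE}(r)$ be the law of a symmetric $r\times r$ matrix whose entries on and above the diagonal are independent centered Gaussians with variances $(1+\delta_{ij})/r$.

Let $\Gamma\sim\mathrm{GOE}(r)$ and $v_1,\dots,v_b\sim\mathcal N(0,I_r)$ be independent. Consider a procedure that knows the $v_i$ and some side information independent of $(\Gamma,v_1,\dots,v_b)$. In each of $S$ rounds, it chooses query vectors $q$ from the span of the $v_i$ and all replies from earlier rounds, and receives the replies $\Gamma q$. Suppose that $b$ plus the total number of queries is at most $D$.

**Lemma 5.** Assume $\delta=(D+1)/r\le1/2$, and fix $s\in[-1,1]$. There is a random vector $\psi$ such that $\langle\psi,v_i\rangle=\mathbf 1\{i=1\}$ for all $i$, $\langle\psi,\Gamma q\rangle=s\langle\psi,q\rangle$ for every query $q$, and

$$\mathbb E\|\psi\|^2\le\frac{4(S+1)}r\exp(12\delta S).$$

Thus $\psi$ acts as an eigenvector with eigenvalue $s$ on everything the procedure has queried.

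*Proof of Lemma 5.* We construct $\psi$ round by round. Let $\mathcal Q$ be the span of the queries so far, and let $\mathcal S=\operatorname{span}(v_1,\dots,v_b)+\Gamma\mathcal Q$. Then $\mathcal Q\subseteq\mathcal S$. We maintain $\psi\in\mathcal S$ and define

$$\alpha=\Pi_{\mathcal Q^\perp}\psi,\qquad\beta=\Pi_{\mathcal Q^\perp}\Gamma\,\Pi_{\mathcal Q}\psi,\qquad\mathcal E(\alpha,\beta)=\|\alpha\|^2-s\langle\alpha,\beta\rangle+\|\beta\|^2.$$

Here $\Pi$ denotes orthogonal projection. Both $\alpha$ and $\beta$ lie in $\mathcal S\cap\mathcal Q^\perp$ and are determined by the history. Since $|s|\le1$, we have $\mathcal E\ge\frac12(\|\alpha\|^2+\|\beta\|^2)$.

Initially, let $\psi$ be the first column of $V(V^\top V)^{-1}$, where $V=[v_1,\dots,v_b]$. Then $\beta=0$ and $\mathbb E\mathcal E=1/(r-b-1)\le2/r$.

**One round.** Suppose the round enlarges $\mathcal Q$ to the orthogonal sum $\mathcal Q\oplus\mathcal F_1$, with $l=\dim\mathcal F_1$. If $l=0$, nothing changes. Otherwise write

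$$\mathcal Q^\perp=\mathcal F_1\oplus\mathcal F_2\oplus\mathcal S^\perp,$$

and split $\alpha=\alpha_1+\alpha_2$ and $\beta=\beta_1+\beta_2$ accordingly. Let $\Gamma_1,\Gamma_2,\Gamma_3$ be the blocks of $\Gamma$ that map $\mathcal F_1$ into these three summands.

Given the history, the compression of $\Gamma$ to $\mathcal Q^\perp$ has its unconditioned Gaussian law. This follows by induction. In an orthonormal basis adapted to the displayed decomposition, its entries on and above the diagonal are independent, and the round reveals only the rows and columns belonging to $\mathcal F_1$. In particular, $\Gamma_1,\Gamma_2,\Gamma_3$ are conditionally independent and centered.

For $q\in\mathcal F_1$ we have $\langle\psi,\Gamma q\rangle=\langle\beta_1+\Gamma_1\alpha_1+\Gamma_2^\top\alpha_2,q\rangle$. Put

$$y=s\alpha_1-\beta_1-\Gamma_1\alpha_1-\Gamma_2^\top\alpha_2,\qquad\psi_+=\Gamma_3(\Gamma_3^\top\Gamma_3)^{-1}y,$$

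and replace $\psi$ by $\psi+\psi_+$. The old constraints are preserved because $\psi_+\perp\mathcal S$. The new ones hold because $\Gamma_3^\top\psi_+=y$. The vector $\psi_+$ lies in the enlarged space $\mathcal S\oplus\operatorname{range}\Gamma_3$, and the new pair is

$$\alpha'=\alpha_2+\psi_+,\qquad\beta'=\beta_2+\Gamma_2\alpha_1+\Gamma_3\alpha_1.$$

**Change in $\mathcal E$.** All expectations in this step are conditional on the history. Since $\dim\mathcal S+l\le D$, the inverse Wishart mean gives

$$\mathbb E(\Gamma_3^\top\Gamma_3)^{-1}=\frac r{r-\dim\mathcal S-l-1}\,I\preceq(1+2\delta)I.$$

The vector $y$ is independent of $\Gamma_3$. It has mean $\bar y=s\alpha_1-\beta_1$, and

$$\mathbb E\|y\|^2=\|\bar y\|^2+\frac{l+1}r\|\alpha_1\|^2+\frac lr\|\alpha_2\|^2\le\|\bar y\|^2+\delta\|\alpha\|^2.$$

Using $\langle\psi_+,\Gamma_3\alpha_1\rangle=\langle y,\alpha_1\rangle$, we get

$$\begin{aligned}
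\mathbb E\|\alpha'\|^2&\le\|\alpha_2\|^2+(1+2\delta)\|\bar y\|^2+2\delta\|\alpha\|^2,\\
\mathbb E\langle\alpha',\beta'\rangle&=\langle\alpha_2,\beta_2\rangle+\langle\bar y,\alpha_1\rangle,\\
\mathbb E\|\beta'\|^2&\le\|\beta_2\|^2+\|\alpha_1\|^2.
\end{aligned}$$

Direct expansion shows that

$$\|\bar y\|^2-s\langle\bar y,\alpha_1\rangle+\|\alpha_1\|^2=\mathcal E(\alpha_1,\beta_1).$$

This is the classical conserved quantity of the three-term Chebyshev recurrence. Also, $\|\bar y\|^2\le4\mathcal E(\alpha,\beta)$ and $\|\alpha\|^2\le2\mathcal E(\alpha,\beta)$. Hence

$$\mathbb E\,\mathcal E(\alpha',\beta')\le(1+12\delta)\,\mathcal E(\alpha,\beta).$$

**Conclusion.** The initial vector and the increments $\psi_+$ are mutually orthogonal. Each has squared norm at most twice the value of $\mathcal E$ just after it is added. Summing these $S+1$ bounds proves the lemma. $\blacksquare$

### 4.3 The Multiscale Curvature

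With $r$ of order $nT$, the bound in Lemma 5 is exponential in $T$. Lemma 2 can absorb this at large eigenvalues, where its weights are exponentially small. At smaller scales the weights are larger, so more dimensions are needed. We give scale $2^{-k}$ a block of dimension proportional to $3^knT$. Its contribution to $\operatorname{tr}A^2$ is proportional to $(3/4)^knT$, which is summable.

**Theorem 2.** Under Assumption 1, if $m\ge2200\,nT^{5/3}$, then with $\xi=nT^3/m$,

$$R_T\ge\frac1{1+C(\sqrt\xi+\xi)}.$$

*Proof of Theorem 2.* In (5), take $\nu=n$ and $b=n(T+1)$. Let $J$ be the number of indices with $t_j\le2^{-L-1}$, and let

$$A'=\bigoplus_{k=0}^L2^{-k}\Gamma^{(k)},\qquad\Gamma^{(k)}\sim\mathrm{GOE}(r_k)\text{ independent},\qquad r_k=216\cdot3^knT.$$

Let $H=UBU^\top$ with $U$ Haar orthogonal. Fix an optimizer and a unit vector $u=u_1$, and use the realization in Lemma 4. Then $\|(\Delta-Q_T)u\|_H^2$ has the law of $\|e\|_B^2$, where $e=v_1-X_Tu$.

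Following the linear combinations in Lemma 4, each column of $X_t$ with $t\ge1$ has the form $\sum_iq_i(B)v_i$ with $\deg q_i\le t$. Moreover, $q_i(0)=0$ for $i\le n$. Indeed, in the proof of Lemma 4 the subspace $\mathcal N$ is spanned by fresh vectors $v_i$ with $i>n$ and by columns of the matrices $BX_s$. Hence

$$e=\sum_ip_i(A^2)v_i,\qquad\deg p_i\le T,\qquad p_1(-\sigma)=1.$$

We verify the three conditions of Lemma 3.

**Condition (a).** We have $J\le M2^{-L-1}\le54T^{2/3}$ and $3^L\le T^{2/3}$. Since $b+2\le4nT$,

$$m-m'\le4nTJ+2\mu+\sum_kr_k+b+1\le543\,nT^{5/3}+2\mu.$$

This is at most $m/2$ by hypothesis, and at most $545\,nT^3$.

**Condition (b).** The scalar blocks contribute at most

$$4nTJ\,4^{-L-1}+C\mu/M^2\le4nTM\,8^{-L-1}+CnT\le CnT$$

to $\operatorname{tr}A^2$. The Gaussian blocks contribute $\sum_k4^{-k}(r_k+1)\le CnT$ in expectation.

**Condition (c).** Fix $j>J$. Choose $k\in\{0,\dots,L\}$ with $2^{-k-1}<t_j\le2^{-k}$, and put $s=2^kt_j$.

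Restrict the computation in Lemma 4 to the coordinates of $\Gamma^{(k)}$. Treat $\omega$, the other blocks of $A$, and the other coordinates of the $v_i$ as side information. Each of the $T$ products $BX_t$ takes two rounds of $n$ queries to $\Gamma^{(k)}$. One further query computes $Ae$. Every query lies in the span of the starting vectors and earlier replies. Lemma 5 therefore applies with $S=2T+1\le3T$ and $D=5nT$. Here $\delta\le3^{-k}/36$, so

$$\mathbb E\|\psi\|^2\le\frac1n\exp(T/3^k).$$

Extend $\psi$ by zeros to $\mathbb R^m$. Every vector $x$ in the computation comes with an expression $x=\sum_iP_i(A)v_i$, built up by linear combinations and multiplications by $A$. We claim that $\langle\psi,x\rangle=P_1(t_j)$. This holds for the $v_i$ and is preserved by linear combinations. It is also preserved when a queried vector is multiplied by $A$, since $2^{-k}s=t_j$.

Taking $x=Ae$ gives $t_jp_1(t_j^2)=\langle\psi,Ae\rangle$. By Cauchy–Schwarz, $t_j\ge1/M$, and the second bound on $w_j$ in Lemma 2,

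$$w_j\,\mathbb E|p_1(t_j^2)|\le\frac{2M}{\sqrt n}\Big(\frac{\exp(1/2)}4\Big)^{T/3^k}\big(\mathbb E\|Ae\|^2\big)^{1/2}.$$

Now $\exp(1/2)/4<1/2$ and $T/3^k\ge T^{1/3}$. Summing over at most $M/2$ indices gives the coefficient

$$M^2n^{-1/2}\,2^{-T^{1/3}}\le CM(nT^3)^{-1/2}\le CM\mu^{-1/2}.$$

This proves (c).

The law of $H$ does not depend on $u$. By Lemma 3 and (3), with expectations that include $H$,

$$\mathbb Ef(W_T)\ge\frac{\mathbb Ef(W_0)}{1+C(\sqrt\xi+\xi)}.$$

Any loss ratio guaranteed for every fixed $H$ also holds after averaging over $H$. The theorem follows. $\blacksquare$

**Remark (equal singular values).** Theorem 2 also holds when $\Delta$ is uniform among matrices with $\Delta^\top\Delta=mI_n$, which is as isotropic as a tall matrix can be. Write $V_0=[v_1,\dots,v_n]$, and in Lemma 4 take $X_0[u_1,\dots,u_n]=V_0(V_0^\top V_0/m)^{-1/2}$. Then $p_1(-\sigma)$ is the first diagonal entry of $(V_0^\top V_0/m)^{-1/2}$. Two uses of Jensen's inequality give

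$$\mathbb Ep_1(-\sigma)\ge\mathbb E(\|v_1\|^2/m)^{-1/2}\ge1.$$

Equation (3) and the rest of the proof are unchanged.

### 4.4 Consequences

**Corollary 1 (Optimal decrease and complexity).** Under Assumption 1:

1. For every $T\ge1$, $\ 1-R_T=\Theta\big(\min\{1,\sqrt{nT^3/m}\}\big)$.
2. For $\frac12(n/m)^{4/5}\le\varepsilon\le\frac12$, the least $T$ with $R_T\le\varepsilon$ is $\Theta\big((m/(n\varepsilon))^{1/3}\big)$.
3. A scalar method that halves the expected loss for every $H$ needs $T\ge cm^{1/3}$.

*Proof of Corollary 1.* Part 1 follows from Theorems 1 and 2 when $m\ge2200nT^{5/3}$. Otherwise $\xi>1/2200$, and Theorem 1 together with $1-R_T\le1$ suffices.

In part 2, Theorem 1 gives the upper bound. Suppose $R_T\le\varepsilon$. If Theorem 2 applies, then $\xi\ge c/\varepsilon$. If it does not, then $T\ge c(m/n)^{3/5}$, which is at least $c(m/(n\varepsilon))^{1/3}$ in the stated range of $\varepsilon$.

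In part 3, either $T>m/332$, or Proposition 2 gives $T^3/m\ge c$. $\blacksquare$

Du and Su compare directions $Q$ by the score

$$s(Q)=\frac{\operatorname{tr}(QG_0^\top)^2}{\operatorname{tr}(HQKQ^\top)},$$

which is twice the decrease under an exact line search. We set $s(0)=0$.

**Corollary 2 (The Newton–Muon score has optimal order).** Under Assumption 1, for every $H\succ0$, Newton–Muon has expected score at least $\frac13\sqrt{n/m}$ times that of the Newton direction. For every possibly randomized rule $Q(G_0,Z)$, there is an $H\succ0$ for which this ratio is at most $C\sqrt{n/m}$.

*Proof of Corollary 2.* A line search does at least as well as the step size in Proposition 1, which gives the first claim. An exact line search costs one more gradient, so the second claim follows from Corollary 1 with $T=2$. $\blacksquare$

## 5 Discussion

In the triplet model with a Gaussian displacement and exact gradients, the worst-case cost of not knowing the output curvature is set by the aspect ratio of the layer. Newton–Muon pays this cost at the optimal order for one gradient. Later gradients help superlinearly, but only up to the cube-root law. Several questions remain.

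First, the lower bound on the remaining loss is proved for general optimizers only when $T\le c(m/n)^{3/5}$. For column-span methods it holds up to $T=cm/n$, and $\lceil m/n\rceil+1$ gradients determine $H$ and give $R_T=0$. We have not determined the order of $R_T$ between these thresholds.

Second, the constants are large. The results describe scaling in $m/n$ and give no numerical prediction at the small aspect ratios of most transformer blocks. In particular, they do not explain the experimental findings of Du and Su on estimating $\Sigma_W$.

Third, Algorithm 1 serves to establish the rate. It stores $O(T)$ matrices and relies on exact differences of gradients. Our results do not say whether iterated Newton–Muon, with suitable momentum and learning rates, attains the same rate.

## Appendix A: Polynomial Estimates

*Proof of Lemma 1.* Put $q=2\ell+1$. The function $\sin(q\theta)$ is an odd polynomial of degree $q$ in $\sin\theta$. Hence $\varphi_\ell$ has degree $\ell$ and $\varphi_\ell(0)=1$. Its zeros $\sin^2(i\pi/q)$, for $1\le i\le\ell$, are all positive, so $\varphi_\ell\ge1$ on $(-\infty,0]$. The first bound follows from $|\sin(q\theta)|\le1$.

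For the second bound, we may assume $\sin(q\theta)\ne0$. Use the identity

$$\frac{q^2}{\sin^2(q\theta)}=\sum_{i=0}^{q-1}\frac1{\sin^2(\theta+i\pi/q)}.$$

Two of the $q$ angles are within $\pi/q$ of a multiple of $\pi$, and at least one of these has $i\ne0$. The sum is therefore at least $1/\sin^2\theta+q^2/\pi^2$. Multiplying by $x=\sin^2\theta$ gives $\varphi_\ell(x)^{-2}\ge1+q^2x/\pi^2$. $\blacksquare$

*Proof of Lemma 2.* We multiply $p$ by a rapidly decaying polynomial and interpolate the product. The multiplier is a polynomial version of the products of sinc functions used by Ingham (1934):

$$\Psi=\varphi_T\prod_{k=0}^L\big(\varphi_{2^{k+2}}\big)^{\lceil T/3^k\rceil}.$$

Since $3^k\le T$ for $k\le L$, its degree is at most $T+\sum_k2^{k+2}\cdot2T/3^k\le25T$. By Lemma 1, $\Psi(0)=1$, $\Psi\ge1$ on $(-\infty,0]$, and every factor is at most $1$ in absolute value on $[0,1]$.

Put $x_j=t_j^2$ and $w_j=2|\Psi(x_j)|/j$. The bound $|\varphi_T(x_j)|\le1/(2Tt_j)\le27/j$ gives $w_j\le54/j^2$. If $t_j>2^{-k-1}$, then $|\varphi_{2^{k+2}}(x_j)|\le1/4$, which gives $w_j\le2\cdot4^{-T/3^k}$.

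The $x_j$ are the zeros of the polynomial $\Theta(x)=\cos(M\arcsin\sqrt x)$, which has degree $M/2$. From $\Theta(0)=1$ and $\Theta'(0)=-M^2/2$, we get $\sum_j1/x_j=M^2/2$. The Lagrange basis polynomials $\mathcal L_j$ for these nodes satisfy

$$|\mathcal L_j(0)|=\frac1{x_j|\Theta'(x_j)|}=\frac{2\sqrt{1-t_j^2}}{Mt_j}\le\frac2j.$$

With $\sigma=a/M^2$, it follows that

$$|\mathcal L_j(-\sigma)-\mathcal L_j(0)|=|\mathcal L_j(0)|\Big(\prod_{i\ne j}\big(1+\sigma/x_i\big)-1\Big)\le\frac2j\big(\exp(a/2)-1\big)\le\frac{2a}j.$$

The polynomial $F=p\Psi$ has degree at most $26T<M/2$, so $F=\sum_jF(x_j)\mathcal L_j$. Therefore

$$|p(-\sigma)|\le|F(-\sigma)|\le|F(0)|+\sum_j\frac{2a}j|F(x_j)|=|p(0)|+a\sum_jw_j|p(x_j)|.\qquad\blacksquare$$
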